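# A Short Coupling Proof of the W-DOE Generalization Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wasserstein Distribution-agnostic Outlier Exposure (W-DOE) trains an out-of-distribution (OOD) detector by minimizing its worst-case regret over a Wasserstein ball around auxiliary outliers. Its main theorem bounds the risk of the trained model on unseen OOD data. We give a short proof of this bound, with a slightly smaller constant, for the networks and losses of W-DOE. The idea is to pair each auxiliary point with a hypothetical real outlier and discard the longest pairs. This places a good substitute for the real OOD sample inside the empirical ball. The proof needs no duality, no covering numbers, and no uniform convergence over the ball. It uses the fact that a network with a zero last layer has zero OOD loss. For arbitrary model spaces lacking such a member, we show that the published inequality is false and prove corrected versions.**

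***Index Terms*—Out-of-distribution detection, Wasserstein distance, generalization bounds.**

## I. Introduction

Classifiers deployed in the open world must recognize out-of-distribution (OOD) inputs, which belong to none of the in-distribution (ID) classes. *Outlier exposure* [2] teaches this skill using auxiliary outliers, but these may be far from the outliers met at test time. Wang et al. [1] address the discrepancy with W-DOE, which minimizes the worst-case regret over a Wasserstein ball of radius $\rho$. Their main guarantee [1, Theorem 5] says that only the part of the discrepancy exceeding $\rho$ enters the error bound.

The proof in [1] first compares balls of different radii through Kantorovich–Rubinstein duality. It then bounds the ID risk and the worst-case regret separately, and concludes by a case analysis. It also applies a Rademacher bound, valid for one distribution at a time, to all distributions in the ball at once, without justifying this step. Related bounds for the worst-case risk are due to Wang et al. [3], Lee and Raginsky [4], and Li et al. [5]. They pass through the dual of the worst-case risk and are stated in terms of sup-norm entropy integrals, which the assumptions of [1] do not control.

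All these arguments estimate the population worst-case objective of the trained model. We observe that this is unnecessary, since the theorem concerns one test distribution and one comparison model. Our contributions are as follows:

- *Simpler Proof:* In Section III, we prove the bound from one coupling lemma and one application of McDiarmid's inequality. The coefficient $2+4\alpha$ improves to $2+3\alpha$.
- *Scope:* The proof uses a *null model*, one that always predicts the uniform distribution. The networks of [1] include one, although its Assumption 1 does not say so. In Section IV, which the main proof does not need, we show that the theorem is false for arbitrary model spaces and prove what survives.

*Relation to earlier techniques:* Scaling a transport plan to fit a ball is the mixture device of [1, Lemma 1]; see also [3, Lemma 1]. Sampling pairs from an optimal coupling is standard, as is trimming in optimal transport; see, e.g., [6]. For binary losses, Xu et al. [7] certify worst-case risks through the distribution function of transport costs, spending the budget on the cheapest moves first. We combine these devices so that the ordinary Rademacher complexity suffices.

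## II. Preliminary

Let $\mathcal X$ be a Borel subset of a Euclidean space, and let $\mathbf f(\cdot;w):\mathcal X\to\mathbb R^c$ be a model with parameters $w\in\mathcal W$. We write $\mu[h]=\int h\,\mathrm d\mu$ and $a_+=\max\{a,0\}$. As in [1], the stated minimizers are taken to exist, and suprema over $\mathcal W$ to be measurable.

### A. Learning Objective

The ID loss $\ell_{\rm ID}$ is the cross entropy, and the OOD loss is
$$\ell_w(x)=\mathtt{KL}\big(\mathbf 1/c\,\|\,\mathtt{softmax}\,\mathbf f(x;w)\big)\ge 0 .$$
We observe $n$ i.i.d. labeled ID examples and, independently, $m$ i.i.d. points $x_1,\dots,x_m$ from the auxiliary distribution $D_{\rm A}$, with empirical distribution $\widehat D_{\rm A}$. Put $N=\min\{m,n\}$. Let $R_{\rm I}$ and $\widehat R_{\rm I}$ be the expected and empirical ID risks. The risk on the real OOD distribution $D_{\rm O}$ is $R_{\rm O}(w)=D_{\rm O}[\ell_w]$.

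*Definition 1 (Distribution Coverage):* Let $u(x,x')=\|x-x'\|$. The distance $\mathtt{WD}(D,Q)$ is the least cost $\pi[u]$ of a coupling $\pi$ of $D$ and $Q$; the minimum is attained [10]. We set $\mathfrak B_D^\rho=\{Q:\mathtt{WD}(D,Q)\le\rho\}$.

*Definition 2 (W-DOE Risks):* The worst-case OOD regret around $D$ is
$$\mathtt{WOR}_D(w)=\sup_{Q\in\mathfrak B_D^\rho}\Big\{Q[\ell_w]-\inf_{v\in\mathcal W}Q[\ell_v]\Big\}.$$
For $\alpha>0$ and $\rho\ge0$, the expected and empirical objectives are
$$R_{\rm W}=R_{\rm I}+\alpha\,\mathtt{WOR}_{D_{\rm A}},\qquad \widehat R_{\rm W}=\widehat R_{\rm I}+\alpha\,\mathtt{WOR}_{\widehat D_{\rm A}}.$$

*Remark 1:* The empirical objective is not written out in [1]. We replace each training distribution by its sample, as in [3]. Proposition 2 covers any other reading under which the deviation bounds used in [1] hold.

Throughout, $d=\mathtt{WD}(D_{\rm O},D_{\rm A})$, which we may assume finite. Let $t=1$ if $d\le\rho$, and $t=\rho/d$ otherwise. Then
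$$td\le\rho,\qquad (1-t)d=(d-\rho)_+ .\tag{1}$$

### B. Assumptions and the Original Bound

The Rademacher complexity of a class $\mathcal H$ is $\mathfrak R_k(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_{i\le k}\sigma_ih(z_i)$, where the $z_i$ are i.i.d. and the $\sigma_i$ are independent uniform signs.

*Assumption 1:* Both losses take values in $[0,A]$ and are $L$-Lipschitz in the input. For every $k$ and every sampling distribution, both loss classes have Rademacher complexity at most $r_k=LC_{\mathcal F}/\sqrt k$.

*Remark 2:* This is [1, Assumption 1] in the form in which it is used there. Lipschitz continuity in the input enters its Lemma 1. The model complexity $C_{\mathcal F}/\sqrt k$ is transferred to the losses with the factor $L$, and is applied to every distribution in a ball of arbitrary radius.

Define the error term and the excess risk by
$$\epsilon=2C_{\mathcal F}L+A\sqrt{0.5\log(1/\delta)},\qquad \mathcal E(w)=R_{\rm I}(w)+\alpha R_{\rm O}(w)-\min_{\mathcal W}R_{\rm W}.$$
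Theorem 5 of [1] asserts that, with probability at least $1-\delta$, a minimizer $\widehat w$ of $\widehat R_{\rm W}$ satisfies
$$\mathcal E(\widehat w)\le\alpha L(d-\rho)_++(2+4\alpha)\frac{\epsilon}{\sqrt N}+\inf_wR_{\rm O}(w).\tag{2}$$

*Definition 3 (Null Model):* A parameter $w_0\in\mathcal W$ is a null model if $\ell_{w_0}\equiv0$.

*Remark 3:* The models analyzed in [1, Section VI-A and Remark 7] are multilayer networks with norm-bounded weights. Setting the last weight matrix to zero respects the bound and makes all logits equal. These model spaces therefore contain a null model.

### C. Probabilistic Tools

We use three textbook facts [11], [12].

- *Symmetrization:* If $\widehat D$ is the empirical distribution of $k$ i.i.d. draws from $D$, and $\mathcal H$ is uniformly bounded, then $\mathbb E\sup_{h\in\mathcal H}(D[h]-\widehat D[h])\le2\mathfrak R_k(\mathcal H)$. The same holds with the difference reversed.
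- *McDiarmid's Inequality:* If $Z$ is a function of independent variables and changes by at most $b_i$ when the $i$-th is replaced, then $Z\le\mathbb EZ+\big(0.5\log(1/\delta)\sum_ib_i^2\big)^{1/2}$ with probability at least $1-\delta$.
- *Reflection:* The walk $S_k=\sigma_1+\dots+\sigma_k$ satisfies $\Pr(\max_{k\le m}S_k\ge j)\le2\Pr(S_m\ge j)$ for integers $j\ge1$. Summing over $j$ gives $\mathbb E\max_{0\le k\le m}S_k\le2\,\mathbb E(S_m)_+$.

## III. Theoretical Analysis

Define the expected and empirical worst-case risks
$$\Phi(w)=\sup_{Q\in\mathfrak B^\rho_{D_{\rm A}}}Q[\ell_w],\qquad \widehat\Phi(w)=\sup_{Q\in\mathfrak B^\rho_{\widehat D_{\rm A}}}Q[\ell_w].$$
With a null model, $\inf_vQ[\ell_v]=0$ for every $Q$. Hence $R_{\rm W}=R_{\rm I}+\alpha\Phi$ and $\widehat R_{\rm W}=\widehat R_{\rm I}+\alpha\widehat\Phi$. We need an upper bound on $\widehat\Phi$ for one model, and a lower bound for all models against one distribution.

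*Lemma 1:* Given Assumption 1 and a null model,

(a) $\mathbb E\,\widehat\Phi(w)\le\Phi(w)$ for each fixed $w$;

(b) $\mathbb E\sup_w\{R_{\rm O}(w)-\widehat\Phi(w)\}\le L(d-\rho)_++6r_m$.

*Proof:* (a) Fix $\xi>0$. For each sample, choose¹ a coupling of cost at most $\rho$ from $\widehat D_{\rm A}$ to a distribution with risk at least $\widehat\Phi(w)-\xi$. The average of these couplings over the sample has first marginal $D_{\rm A}$ and cost at most $\rho$. Thus $\mathbb E\,\widehat\Phi(w)-\xi\le\Phi(w)$.

(b) Let $\pi$ be an optimal coupling of $D_{\rm A}$ and $D_{\rm O}$. Extend the sample to i.i.d. pairs $(x_i,x_i')\sim\pi$. Let $\widehat\pi$ and $\widehat D_{\rm O}$ be the empirical distributions of the pairs and of the $x_i'$. Set
$$\eta=\sup_{s\ge0}\{\widehat\pi(u>s)-\pi(u>s)\}\in[0,1].$$
Delete mass $\eta$ from $\widehat\pi$, longest pairs first, splitting an atom if necessary. The remainder $\mu$ satisfies
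$$\mu(u>s)=(\widehat\pi(u>s)-\eta)_+\le\pi(u>s),$$
and integrating over $s$ gives $\mu[u]\le d$.

Move mass along $t\mu$ and leave the rest of $\widehat D_{\rm A}$ in place. By (1), the resulting distribution $Q$ lies in $\mathfrak B^\rho_{\widehat D_{\rm A}}$. Put $B=\sup_{w,x}\ell_w(x)$. For any $w$, the function $g(x,x')=\ell_w(x')-\ell_w(x)$ is at most $\min\{B,Lu\}$, so
$$\widehat D_{\rm O}[\ell_w]-\widehat\Phi(w)\le\widehat D_{\rm O}[\ell_w]-Q[\ell_w]=(\widehat\pi-\mu)[g]+(1-t)\mu[g]\le B\eta+L(d-\rho)_+ .$$
Symmetrization gives $\mathbb E\sup_w\{R_{\rm O}(w)-\widehat D_{\rm O}[\ell_w]\}\le2r_m$. It remains to show that $B\,\mathbb E\eta\le4r_m$.

When the pairs are sorted by decreasing length, each set $\{i:u(x_i,x'_i)>s\}$ is an initial segment. Symmetrization and reflection therefore give
$$\mathbb E\eta\le\tfrac2m\,\mathbb E\max_{0\le k\le m}S_k\le\tfrac4m\,\mathbb E(S_m)_+ .\tag{3}$$
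Assumption 1, applied to the point mass at any $x$, gives
$$r_m\ge\tfrac1m\,\mathbb E\sup_wS_m\ell_w(x)=\Big(\sup_w\ell_w(x)-\inf_w\ell_w(x)\Big)\tfrac1m\,\mathbb E(S_m)_+ .\tag{4}$$
The infimum is zero because of the null model. Taking the supremum over $x$ and using (3) finishes the proof. □

¹ The choice can be made measurably. For $\rho=0$, move nothing. For $\rho>0$, list the countably many plans that send each $x_i$ to a finitely supported distribution with rational weights on a fixed countable dense subset of $\mathcal X$. Since $\ell_w$ is Lipschitz, the risks of those with cost at most $\rho$ have supremum $\widehat\Phi(w)$. Take the first suitable plan.

*Theorem 1:* Given Assumption 1 and a null model, let $\widehat w$ minimize $\widehat R_{\rm W}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal E(\widehat w)\le\alpha L(d-\rho)_++(2+3\alpha)\frac{\epsilon}{\sqrt N}.\tag{5}$$
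In particular, (2) holds.

*Proof:* Let $w^*$ minimize $R_{\rm W}$. Since $\widehat R_{\rm W}(\widehat w)\le\widehat R_{\rm W}(w^*)$,
$$R_{\rm I}(\widehat w)+\alpha R_{\rm O}(\widehat w)\le Z:=\widehat R_{\rm W}(w^*)+\sup_w\big\{R_{\rm I}(w)+\alpha R_{\rm O}(w)-\widehat R_{\rm W}(w)\big\}.$$
Lemma 1, together with symmetrization for the ID loss, gives
$$\mathbb EZ\le R_{\rm W}(w^*)+\alpha L(d-\rho)_++2r_n+6\alpha r_m .$$
Replacing one auxiliary point changes $\widehat\Phi(w)$ by at most $A/m$. Indeed, a transport plan stays feasible if we keep its other moves and leave the new point in place. Thus one auxiliary point changes $Z$ by at most $2\alpha A/m$, and one ID example changes it by at most $2A/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\mathcal E(\widehat w)\le\alpha L(d-\rho)_++\frac{(1+3\alpha)\,2C_{\mathcal F}L+(2+2\alpha)A\sqrt{0.5\log(1/\delta)}}{\sqrt N},$$
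which implies (5). □

## IV. General Model Spaces

We now drop the null model. We first prove two bounds that remain valid, and then show that (2) itself does not.

### A. Corrected Bounds

*Proposition 1:* Under Assumption 1 alone, (5) holds with $3\alpha\beta$ added to its right side, where $\beta=\sup_Q\inf_vQ[\ell_v]$ and $Q$ ranges over all distributions on $\mathcal X$.

*Proof:* Around either center, the worst-case risk exceeds the worst-case regret by an amount in $[0,\beta]$. Repeat the proof of Theorem 1 with $\widehat R_{\rm I}+\alpha\widehat\Phi$ in place of $\widehat R_{\rm W}$ in the definition of $Z$. The comparison of $\widehat w$ with $w^*$ loses $\alpha\beta$. Returning from $R_{\rm I}(w^*)+\alpha\Phi(w^*)$ to $R_{\rm W}(w^*)$ loses another $\alpha\beta$. Finally, the infimum in (4) is at most $\beta$, so $B\,\mathbb E\eta\le4r_m+\beta$, which loses a third. □

The next bound applies to any empirical objective. As in [8], we view the regret as a supremum of risk differences.

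*Proposition 2:* Suppose each $\ell_w$ is bounded and $L_{\rm OOD}$-Lipschitz. Let $\widetilde w$ minimize a function that is uniformly within $\Delta$ of $R_{\rm W}$. Then
$$\mathcal E(\widetilde w)\le2\alpha L_{\rm OOD}(d-\rho)_++2\Delta+\alpha\inf_wR_{\rm O}(w).\tag{6}$$
With a null model, the coefficient $2\alpha L_{\rm OOD}$ improves to $\alpha L_{\rm OOD}$ and the last term vanishes.

*Proof:* Let $\pi$ be an optimal coupling of $D_{\rm A}$ and $D_{\rm O}$. Moving mass along $t\pi$ shows that $Q=(1-t)D_{\rm A}+tD_{\rm O}$ lies in $\mathfrak B^\rho_{D_{\rm A}}$. For any $v$, the function $h=\ell_{\widetilde w}-\ell_v$ is $2L_{\rm OOD}$-Lipschitz, so
$$R_{\rm O}(\widetilde w)-R_{\rm O}(v)=Q[h]+(1-t)\,\pi[h(x')-h(x)]\le\mathtt{WOR}_{D_{\rm A}}(\widetilde w)+2L_{\rm OOD}(d-\rho)_+ .$$
Multiply by $\alpha$, add $R_{\rm I}(\widetilde w)$, use $R_{\rm W}(\widetilde w)\le\min R_{\rm W}+2\Delta$, and optimize over $v$. If $v$ is a null model, then $h$ is $L_{\rm OOD}$-Lipschitz and $R_{\rm O}(v)=0$. □

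*Remark 4:* The proof in [1] presumes that the ID risk and all risks in the ball are estimated within $\epsilon/\sqrt N$ simultaneously. This gives $2\Delta=(2+4\alpha)\epsilon/\sqrt N$. For a reader who grants that step, the proof of Proposition 2 replaces the rest of the original argument.

### B. Counterexamples

Both examples take $\alpha=1$, $c=10$, and logits $(\theta,0,\dots,0)$ with $\theta\ge0$. The OOD loss $\log\frac{e^\theta+9}{10}-\frac{\theta}{10}$ increases continuously from $0$ to $\infty$, so we may specify a model by its OOD loss.

*Example 1 (Failure Without Sampling Error):* Let $\mathcal X=[0,1]$ and $\rho=1/2$. Let $D_{\rm A}$ and $D_{\rm O}$ be the point masses at $0$ and $1$. Take two models with $\ell_a(x)=1+x$ and $\ell_b(x)=2-x$. Concentrate the ID distribution on one labeled example at $1/2$, where the models agree.

Assumption 1 holds with $L=3/2$. Indeed, the class is finite and $L_{\rm OOD}=1$. Since the OOD losses are at least $1$, the first softmax output $p$ is at least $2/3$. Each cross entropy therefore has slope at most $p/(p-0.1)<3/2$ in absolute value.

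Here $\widehat R_{\rm W}=R_{\rm W}$, and the ball consists of the distributions with mean at most $1/2$. The worst-case regrets of $a$ and $b$ are $0$ and $1$. Hence $\widehat w=a$ and $\mathcal E(\widehat w)=2$, while the right side of (2) tends to $7/4$ as $N\to\infty$. Moreover, (6) is an equality with $\Delta=0$, so its factor $2$ is sharp.

The second example shows that changing constants cannot rescue (2). It gives each model its own set of perturbed inputs, an idea of Montasser et al. [9].

*Example 2 (Failure Without Discrepancy):* Let $n=m$ and $\rho=1$. Take orthonormal vectors $e_i$ and $e_J$, indexed by the elements $i$ and the $m$-element subsets $J$ of $\{1,\dots,6m\}$. Let $\mathcal X$ consist of the origin, the points $6e_i$, and the disjoint sets $T_J=\{6e_i+e_J:i\in J\}$. Let $D_{\rm A}=D_{\rm O}$ be uniform on the points $6e_i$, and place the ID data at the origin. The models are as follows:

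- each $w_J$ has loss $0$ on $T_J$ and $3$ elsewhere;
- $a$ has loss $3$ at the origin, $0$ at each $6e_i$, and $4$ on every $T_J$.

Assumption 1 holds with constants independent of $m$. The logits take three values and distinct points are at least $1$ apart, which bounds $A$ and $L$. For either loss class, subtract the loss of the constant predictor with OOD loss $3$; this leaves the Rademacher complexity unchanged. At each input, at most two of the resulting functions $h_w$ are nonzero. Hence
$$\mathbb E_\sigma\max_w\sum_{i\le k}\sigma_ih_w(z_i)\le\Big(\sum_w\sum_{i\le k}h_w(z_i)^2\Big)^{1/2}\le A\sqrt{2k}.$$

Every $Q\in\mathfrak B^1_{D_{\rm A}}$ has $Q(T_J)\le1/3$. The points $6e_i$ with $i\in J$ carry mass $1/6$, and all other mass must travel more than $6$ to reach $T_J$. Since $\ell_a-\ell_{w_J}\le1+3\cdot\mathbf 1_{T_J}$, we get $\mathtt{WOR}_{D_{\rm A}}(a)\le2$.

On the other hand, some $J$ contains all sampled indices, and shifting the sample by $e_J$ costs $1$. So $a$ has empirical worst-case regret $4$, while every other model has at most $3$. All ID risks coincide, so $\widehat w\ne a$ and $\mathcal E(\widehat w)\ge3-2=1$ for every sample. The right side of (2) is $6\epsilon/\sqrt m$, which tends to $0$.

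*Remark 5:* Uniform convergence can fail even when Theorem 1 applies. On the same space, take a null model together with the models with losses $\mathbf 1_{T_J}$. Assumption 1 holds as before. Every model has $\Phi\le1/3$, yet for every sample some model has $\widehat\Phi=1$.

## V. Conclusion

For the networks of W-DOE, the generalization bound follows from trimming one sampled coupling, averaging another, and applying McDiarmid's inequality once. The argument never estimates the population worst-case objective of the trained model, so it avoids both duality and uniform convergence over the ball. For arbitrary model spaces the published inequality fails, and Propositions 1 and 2 give valid replacements. Like the original theorem, these results concern exact minimizers of the objective, and do not analyze its stochastic implementation.
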